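# Hydrodynamic limit of event-chain Monte Carlo for bounded soft spheres: the refreshment law sets the dynamical exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the macroscopic equation followed by event-chain Monte Carlo out of equilibrium. The system consists of soft spheres with a bounded, Lipschitz, nonnegative potential of finite range, in a periodic box of side $L$ in dimension $d=2$ or $3$. Chain lengths are drawn from a fixed law with nonincreasing density, conditioned to be at most $L$. If this law has finite variance, the density evolves over $L^2$ sweeps by a nonlinear diffusion equation. If it has a power tail of index $k\in(d/2,2)$, the density evolves over $L^k$ sweeps by a nonlinear and nonlocal equation. We prove these limits from local Gibbs states, for classical solutions in a range where the pressure is smooth, with a bound on the gradient of the chemical potential in the nonlocal case. For almost every chemical potential, and with no assumption on the phase, we also obtain the exact decay rate of every density mode in linear response. In this sense, every dynamical exponent in $(1,2]$ is realised in the plane by a suitable refreshment law.

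## I. Introduction

Local reversible samplers, such as the Metropolis algorithm [1], transport mass diffusively. In a box of side $L$, they need at least of order $L^2$ sweeps to change a macroscopic density profile. Event-chain Monte Carlo (ECMC) [2–4] instead displaces one active sphere at a time in a fixed direction, and passes the motion from sphere to sphere until a refreshment ends the chain. Its efficiency was decisive in the study of two-dimensional melting [5].

Monemvassitis, Guillin and Michel [6] described ECMC as a piecewise deterministic Markov process. By treating refreshment as a boundary effect, they showed that many laws for the chain length are valid, among them a Pareto law. They asked how the speed of convergence scales with the number of spheres, and how the refreshment law affects the equilibration of observables.

Quantitative results are available for hard rods [7], for the harmonic chain [8], and under functional inequalities on the target [9]. For fluids in two dimensions, the large-scale dynamics has been studied numerically [10, 11]. In [11], the acceleration is attributed to a coupling between the density and the motion of the active sphere, which was analysed for a one-dimensional lattice model in [12]. To our knowledge, no macroscopic equation has been established for ECMC of interacting spheres in dimension two or more.

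In this work, we establish such an equation for bounded soft spheres, under the assumptions listed in the abstract. This answers both questions of [6] at the level of the density profile. If $\ell$ is the chain length, the profile evolves over
$$L^2\,\mathbb E[\ell]/\mathbb E[\ell^2]$$
sweeps. Poisson refreshment at a fixed rate is therefore diffusive, whereas the Pareto law of index $k\in(d/2,2)$ gives the exponent $z=k$. In linear response this holds at almost every chemical potential, without any assumption of low density, decay of correlations or uniqueness of the Gibbs state. We do not bound the mixing time in total variation.

The proof uses Yau's relative entropy method [13], with local limits identified as Gibbs states in the manner of [14, 15]. The closest results concern interacting Brownian particles [14, 16, 17], where the pressure also enters through the virial theorem. Fractional equations have been derived for lattice gases with long jumps [18]. Here all spheres move continuously, and the nonlocal kernel is produced by the interactions and depends on the solution. The equilibrium relation between the pressure and the mean advance of a chain is due to [3]. Our main task is to prove a local version of it out of equilibrium, along chains that cross a macroscopic distance and whose event rate is unbounded.

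Section II introduces the system and the algorithm, and Section III states the results. We estimate the entropy production in Section IV, prove local equilibrium in Section V, and conclude in Section VI.

## II. Event-chain Monte Carlo for soft-sphere systems

### A. Soft-sphere systems

Let $d\in\{2,3\}$. The potential $u:\mathbb R^d\to[0,\infty)$ is even, Lipschitz, supported in the unit ball, and satisfies $u(0)>0$. The inverse temperature is included in $u$. Examples are harmonic and Hertzian spheres, and the truncated power law of [6] capped at any height. For $x\in(\mathbb R/L\mathbb Z)^{dN}$, set
$$U(x)=\sum_{i<j}u(x_i-x_j),\qquad \pi(dx)=\frac{e^{-U(x)}}{\mathcal Z_N}\frac{dx}{N!}.$$
We divide the box into cubic cells $c$, with side of order one and small enough that $u\ge u_0>0$ between any two points of a cell. If $N_c$ counts the spheres in $c$, then
$$U\ge \frac{u_0}2\sum_cN_c(N_c-1).\tag{1}$$

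**Pressure.** Let $\Xi_\Delta(\mu)=\sum_n\frac{e^{\mu n}}{n!}\int_{\Delta^n}e^{-U}$. The pressure $p(\mu)=\lim|\Delta|^{-1}\log\Xi_\Delta(\mu)$ exists along dilates of any parallelepiped. It is convex, and analytic for sufficiently negative $\mu$ [19].

Let $\mathbb T=(\mathbb R/\mathbb Z)^d$. For continuous $\mu:\mathbb T\to\mathbb R$, let $\mathcal G_\mu$ be the grand-canonical law in the box with weight $\exp(\sum_i\mu(x_i/L)-U)$ and partition function $\Xi_L(\mu)$.

Deleting interactions increases a partition function, and regions at distance one do not interact. It follows that boundary conditions do not affect the limit defining $p$, uniformly in the boundary condition. Cutting space into cubes also gives
$$\Xi_{[0,r]^d}(\mu)\le e^{(r+1)^dp(\mu)},\qquad L^{-d}\log\Xi_L(\mu)\to\int_{\mathbb T}p(\mu(y))\,dy.\tag{2}$$

**Lemma 1.** *We have $p(\mu)\le C(1+\mu^2)$ and, in the sense of distributions, $p''\ge p'/(1+e^\mu\|u\|_1)>0$. Each $\rho>0$ belongs to the subdifferential $\partial p(\mu)$ for exactly one $\mu$. The function defined by $P(\rho)=p(\mu)$ and $P(0)=0$ satisfies $P(\rho)\le C(1+\rho^2)$.*

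*Proof.* The first bound follows from (1). We have $p\le e^\mu$, and Jensen's inequality gives
$$p(\mu)\ge\mu r-r\log r+r-\|u\|_1r^2/2\qquad(r>0).\tag{3}$$
Thus $p'$ is positive, with limits $0$ and $\infty$ at $\mp\infty$.

The bound on $p''$ is Ginibre's [20]. In finite volume, put $X=N-e^\mu\int_\Delta e^{-\sum_iu(a-x_i)}da$. Inserting one sphere gives $\mathbb EX=0$, $\mathbb E[NX]=\mathbb EN$ and $\mathbb EX^2\le(1+e^\mu\|u\|_1)\mathbb EN$. Cauchy–Schwarz then bounds $\operatorname{Var}N$ from below, and we pass to the limit.

Finally, if $\rho\in\partial p(\mu)$, then $\mu\rho\ge p(\mu)-p(0)$. Inserting this into (3) with $r=2\rho$ bounds $P(\rho)$. ∎

We say that the system is *prepared with profile $\mu$* if its initial law is $\mathcal G_\mu$ conditioned on $N=N_L$, where $\mathcal G_\mu(N=N_L)=e^{-o(L^d)}$. The most likely value of $N$ is one such choice. By (2), $N_L/L^d$ stays bounded away from $0$ and $\infty$.

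### B. Event-chain Monte Carlo

Fix a finite set of unit vectors spanning $\mathbb R^d$, for instance the positive coordinate directions used in [6]. We write $\langle\cdot\rangle_e$ for the average over this set, and $\partial_e=e\cdot\nabla$.

A chain starts by drawing a direction $e$ and an active sphere $i$ uniformly, and an independent length $\ell$. The active sphere moves with velocity $e$. An *event* transfers the activity to sphere $j$ at rate
$$\lambda_e(x_j-x_i),\qquad\lambda_e(b)=(-\partial_eu(b))_+,$$
where $\partial_eu$ is set to zero if it does not exist. After time $\ell$, a new chain starts. A *sweep* is a time $N$, that is, one unit of displacement per sphere.

For fixed $e$, the product of $\pi$ and the uniform law of $i$ is invariant [3, 6]. This remains true for Lipschitz $u$. Indeed, $\lambda_{-e}(-b)=\lambda_e(b)$, and the integral of $\sum_j(\lambda_e-\lambda_{-e})(x_j-x_i)$ along a path is the increment of $U$. A path started from $\pi$ therefore has the same density as its reversal run in direction $-e$.

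### C. Refreshment strategies

Let $R$ be a probability law on $(0,\infty)$ with nonincreasing density. We assume that

- either $R$ has finite variance,
- or $R((s,\infty))\sim cs^{-k}$ with $d/2<k\le2$.

We call the case $k<2$ *nonlocal*, and the other cases *diffusive*. Examples are the exponential law and the Pareto law $k\ell_0^k(\ell_0+\ell)^{-k-1}d\ell$ proposed in [6].

The length $\ell$ has law $R$ conditioned on $\ell\le L$. Define
$$\kappa_L=\frac{L^2}{\mathbb E\ell^2},\qquad T_L=\kappa_L\,\mathbb E\ell .$$
Then $T_L$ is of order $L^2$ for finite variance, $L^2/\log L$ for $k=2$, and $L^k$ for $k<2$. We use three measures on $[0,1]$:
$$\nu_L=\kappa_L\operatorname{Law}(\ell/L),\qquad m_L(d\sigma)=\sigma^2\nu_L(d\sigma),\qquad\vartheta_L(d\sigma)=\sigma\,\nu_L((\sigma,1])\,d\sigma .$$
The last two have masses $1$ and $1/2$. Their weak limits are $m=\delta_0$ and $\vartheta=\delta_0/2$ in the diffusive case. In the nonlocal case they are
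$$m=(2-k)\sigma^{1-k}d\sigma,\qquad\vartheta=\tfrac{2-k}{k}\,\sigma(\sigma^{-k}-1)\,d\sigma .$$
The monotonicity of the density and the tail assumption give
$$\vartheta_L\le\nu_L,\qquad m_L([0,\delta])\ge c\,\delta^{2-\alpha}\quad(1/L\le\delta\le1).\tag{4}$$
Here we take $\alpha=2$ for finite variance, $\alpha=7/4$ for $k=2$, and $\alpha=k$ for $k<2$. In all cases $\alpha>d/2\ge1$.

## III. Results and schemes of proofs

The spheres have a mean drift $\langle e\rangle_e$ per sweep. We remove it and observe the system after $tT_L$ sweeps. For $J\in C(\mathbb T)$, set
$$\rho^L_t(J)=L^{-d}\sum_iJ\Big(\frac{x_i(tNT_L)-tT_L\langle e\rangle_e}{L}\Big).$$

For a positive profile $\rho$, put $q=P(\rho)$ and $Z=q/\rho$. Let $\Phi^e_\sigma$ be the flow on $\mathbb T$ of the vector field $Ze$, with $t$ frozen. The macroscopic equation is
$$\partial_t\rho+\operatorname{div}(\rho v)=0,\qquad v(y)=\Big\langle e\int\frac1\sigma\Big(\frac{q(\Phi^e_{-\sigma}y)}{q(y)}-1\Big)\vartheta(d\sigma)\Big\rangle_e.\tag{5}$$
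Here and below, integrands are extended to $\sigma=0$ by continuity. The flow $\Phi^e$ is the macroscopic trajectory of the activity, and the current at $y$ compares the pressure at $y$ with the pressure upstream. In the diffusive case, (5) reduces to
$$\partial_t\rho=\tfrac12\langle\partial_e^2\rangle_eP(\rho).$$

Let $I$ be an open interval on which $p$ is smooth. A *classical solution* of (5) is one of the form $\rho=p'(\mu)$, where $\mu$ takes values in $I$ and $\partial_t\mu$, $\nabla\mu$, $\nabla^2\mu$ are continuous.

**Theorem 1 (hydrodynamic limit).** *Under the assumptions of Section II, there is $\gamma_0\in(0,\infty]$, depending only on $R$ and infinite in the diffusive case, with the following property. Let $\rho=p'(\mu)$ be a classical solution of (5) on $[0,t_1]$ with $|\nabla\mu|\le\gamma_0$. If the system is prepared with profile $\mu(0,\cdot)$, then for all $t\le t_1$ and $J\in C(\mathbb T)$,*
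$$\lim_{L\to\infty}\mathbb E\Big|\rho^L_t(J)-\int\rho(t,y)J(y)\,dy\Big|=0 .$$

In the diffusive case, every smooth initial profile with values in $I$ gives a global classical solution [21]. In the nonlocal case, we construct global solutions near equilibrium.

**Proposition 1.** *Let $k<2$ and $\mu_0\in I$. If $\delta=\|\mu(0,\cdot)-\mu_0\|_{H^6}$ is small enough, (5) has a classical solution for all $t\ge0$, with $|\nabla\mu(t,\cdot)|\le C\delta e^{-ct}$.*

The next result does not require a smooth pressure. Call $\mu_0$ *regular* if
$$\partial p(\mu)=\rho_0+\chi_0(\mu-\mu_0)+o(|\mu-\mu_0|)$$
for some $\rho_0,\chi_0$. Almost every real number is regular, by Lebesgue's theorem on monotone functions, and $\chi_0>0$ by Lemma 1. Put $Z_0=p(\mu_0)/\rho_0$ and, for $\xi\in2\pi\mathbb Z^d$,
$$\Gamma(\xi)=\frac{\rho_0}{\chi_0Z_0^2}\Big\langle\int\frac{1-\exp(-\mathrm i\sigma Z_0\,e\cdot\xi)-\mathrm i\sigma Z_0\,e\cdot\xi}{\sigma^2}\,m(d\sigma)\Big\rangle_e.\tag{6}$$
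For $\xi\ne0$, both $\operatorname{Re}\Gamma(\xi)$ and $|\Gamma(\xi)|$ are comparable to $|\xi|^k$ in the nonlocal case, and to $|\xi|^2$ in the diffusive case.

**Theorem 2 (relaxation of density modes).** *Under the assumptions of Section II, let $\mu_0$ be regular and let $\varphi_0$ be a smooth real function on $\mathbb T$. Define $\varphi_t$ by $\hat\varphi_t(\xi)=e^{-t\Gamma(\xi)}\hat\varphi_0(\xi)$. If the system is prepared with profile $\mu_0+\varepsilon\varphi_0$, then for all $t\ge0$ and $J\in C(\mathbb T)$,*
$$\lim_{\varepsilon\downarrow0}\ \limsup_{L\to\infty}\ \frac1\varepsilon\,\mathbb E\Big|\rho^L_t(J)-\int(\rho_0+\varepsilon\chi_0\varphi_t)J\Big|=0 .$$

Thus, in linear response, the mode $\xi$ relaxes in $T_L/\operatorname{Re}\Gamma(\xi)$ sweeps.

**Comparison with reversible schemes.** Consider a $\pi$-reversible chain that moves one sphere by a bounded distance per step. For Lipschitz $J$, one step changes $L^{-d}\sum_iJ(x_i/L)$ by $O(L^{-d-1})$. By Carne's bound [22], a change of fixed size after $n$ steps has stationary probability at most $C\exp(-cL^{2d+2}/n)$. Prepared states have density at most $e^{CL^d}$ with respect to $\pi$, so their profile does not move during $o(L^2)$ sweeps. Pareto refreshment of index $k<2$ therefore gains a factor of order at least $L^{2-k}$ in the number of sweeps.

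**Scheme of the proofs.** We compare the law of the system with a local Gibbs state. The entropy dissipated at refreshments controls the increments of the probability density along a chain. Since $\alpha>1$, it also controls their maximum. We stop a chain when this density has dropped by a fixed factor, and bound the event rate before that time by the energy. We then show that the local states are Gibbs states, and that the active sphere samples each ergodic component without bias. Its mean velocity is then $P(\rho)e/\rho$, which closes the equation.

## IV. Entropy production along event chains

Fix $t_1$, a prepared initial state, and two test fields $\mu,Z$ on $[0,t_1]\times\mathbb T$ such that $\mu,\partial_t\mu,\nabla\mu,\nabla^2\mu,Z,\nabla Z$ are continuous. They need not solve any equation. Let $\gamma=\sup|\nabla\mu|$, let $\Phi^e$ be the flow of $Ze$, and set
$$G_\sigma(y)=-\int_0^\sigma\partial_e\mu(\Phi^e_{-r}y)\,dr,\quad w=\exp G_\sigma,\quad B=\frac{\nabla G_\sigma}\sigma,\quad v=\Big\langle e\int\frac{w-1}\sigma\,d\vartheta\Big\rangle_e.\tag{7}$$
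The field $B$ is continuous up to $\sigma=0$, and
$$|G_\sigma|\le\gamma\sigma,\qquad\partial_\sigma G+Z\partial_eG+\partial_e\mu=0.\tag{8}$$
Constants $C$ do not depend on $L$ or $t$. Constants $C_R$ depend only on $R$. Constants $C_\gamma$ depend only on $u,d,R$ and an upper bound on $\gamma$.

**(i) Poisson clock.** We may suppose that complete chains are performed at rate $N\kappa_L$ in the time $t$. Indeed, their total length at time $t$ then has mean $tNT_L$ and variance $tNL^2$. For Lipschitz $J$, this changes $\rho^L_t(J)$ by $O(L^{-d/2})$ in mean, and continuous $J$ follow by approximation.

Positions are from now on measured in the moving frame. Let $f=f(t,\cdot)$ be the density of the configuration with respect to $\pi$. The bounds $e^{-CN}\le f\le e^{CN}$ hold initially, and hence at all times. Jensen's inequality gives $\mathcal Z_N\ge e^{-CN}$, so that
$$\pi(U>aN)\le e^{(C-a)N}\quad(a>0),\qquad\mathbb EU\le CN.\tag{9}$$

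The *environment* $\eta$ of a sphere is the set of positions of the other spheres relative to it. Let $n(\eta)$ be one plus the number of its points in the unit ball. The instantaneous mean velocity of the activity is
$$V(\eta)=e+\sum_{b\in\eta}\lambda_e(b)\,b,\qquad|V|\le Cn .$$
By (1), the environments $\eta_i$ of the spheres satisfy $\sum_in(\eta_i)\le C(U+N)$ and $\max_in(\eta_i)^2\le C(U+N)$.

**(ii) Entropy balance.** Define
$$\mathcal H(t\,|\,\mu)=L^{-d}\Big(\int f\log f\,d\pi-\log\mathcal Z_N\Big)-\mathbb E\rho^L_t(\mu)+\int p(\mu)\,dy .$$
It is bounded uniformly in $L$ and $t$. By (2), it equals $L^{-d}$ times the relative entropy with respect to $\mathcal G_{\mu(t,\cdot)}$, up to $o(1)$.

Let $\mathbf Q$ be $N/L^d$ times the law of a stationary chain with uniform direction. After a length $L\sigma$, denote by $F_\sigma$ the value of $f$ at the configuration, by $LY_\sigma$ the position of the active sphere, and by $\eta_\sigma$ its environment. A chain of the algorithm is described by $F_0\mathbf Q$. Put
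$$H_\sigma=\mathbf Q\Big[F_0\log\frac{F_0}{F_\sigma w(Y_\sigma)}-F_0+F_\sigma w(Y_\sigma)\Big]\ \ge\ \mathbf Q\Big[\big(\sqrt{F_0}-\sqrt{F_\sigma w(Y_\sigma)}\big)^2\Big],\tag{10}$$
$$D=\int H_\sigma\,\nu_L(d\sigma),\qquad M_\sigma=G_\sigma(Y_\sigma)+\int_0^\sigma\partial_e\mu(Y_r)\,dr .$$
The time derivative of $L^{-d}\int f\log f\,d\pi$ is $\int\mathbf Q[F_0\log(F_\sigma/F_0)]\,d\nu_L$. By stationarity,
$$\mathbf Q[F_0\log(F_\sigma/F_0)]=-H_\sigma-\mathbf Q[F_0G_\sigma(Y_\sigma)]+\mathbf Q[F_0(w(Y_0)-1)].$$
A chain changes $\sum_i\mu(x_i/L)$ by $\int_0^\sigma\partial_e\mu(Y_r)dr$, and the motion of the frame contributes $-\sigma\partial_e\mu(Y_0)$ on average. Therefore
$$\frac d{dt}\Big(\mathcal H-\int p(\mu)\Big)=-D-\int\mathbf Q[F_0M_\sigma]\,d\nu_L+\int\mathbf Q\big[F_0(w-1+\sigma\partial_e\mu)(Y_0)\big]d\nu_L-\mathbb E\rho^L_t(\partial_t\mu).\tag{11}$$

**(iii) Regularity along a chain.** Consider the stopping time
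$$\zeta=\min\{\sigma\in L^{-1}\mathbb N:\ e^{\gamma\sigma}F_\sigma<F_0/4\}.$$

**Lemma 2.** *For $\sigma\in[0,1]$ and any random variable $0\le\Psi\le n(\eta_\sigma)$,*
$$\mathbf Q\big[(\sqrt{F_0}-\sqrt{F_\sigma})^2\big]\le C(\sigma+1/L)^\alpha(1+D),\tag{12}$$
$$\mathbf Q[F_0;\zeta\le\sigma]\le C_Re^{2\gamma}\sigma^\alpha D,\tag{13}$$
$$\mathbf Q[F_0\Psi;\sigma<\zeta]\le8e^\gamma\,\mathbf Q[F_\sigma\Psi]+CL^{d/2-\alpha}(1+D).\tag{14}$$

*Proof.* Let $a(\sigma)$ be the $L^2(\mathbf Q)$ norm of $(\sqrt{F_0}-\sqrt{e^{\gamma\sigma}F_\sigma})_+$. By (8) and (10), $a(\sigma)^2\le H_\sigma$. By stationarity, $a(\sum_j\sigma_j)\le e^{\gamma/2}\sum_ja(\sigma_j)$ whenever $\sum_j\sigma_j\le1$.

Let $0<r\le\delta\le1$. Divide $\delta$ into at most $2\delta/r$ equal parts of length $r'\in[r/2,r]$. Split each part as $s+(r'-s)$ and average over $s\in[0,r']$. This gives
$$r^2a(\delta)^2\le32e^\gamma\delta^2\,\frac1r\int_0^rH_s\,ds .$$
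The restriction of $\nu_L$ to $[0,\delta]$ has a nonincreasing density, so it is a mixture of uniform laws on intervals $[0,r]$ with $r\le\delta$. Integrating over the mixture and using (4), we get
$$a(\delta)^2\le C_Re^\gamma\delta^\alpha D\qquad(1/L\le\delta\le1).\tag{15}$$

The same argument applies to $a_0(\sigma)=\|\sqrt{F_0}-\sqrt{F_\sigma}\|_{L^2(\mathbf Q)}$, which satisfies $a_0(\sigma)^2\le2H_\sigma+C\sigma^2$. It gives (12) for $\sigma\ge1/L$. For smaller $\sigma$, use $a_0(\sigma)\le a_0(1/L)+a_0(\sigma+1/L)$.

On $\{\zeta\le\sigma\}$, we have $\sqrt{F_0}\le2(\sqrt{F_0}-\sqrt{e^{\gamma\zeta}F_\zeta})$. The interval $[0,\zeta]$ is a union of dyadic intervals, with at most one of each length $\delta_j=2^j/L\le\sigma$. There are at most $\sigma/\delta_j$ candidates of that length. Hence
$$\mathbf Q[F_0;\zeta\le\sigma]^{1/2}\le2e^{\gamma/2}\sum_j(\sigma/\delta_j)^{1/2}a(\delta_j).$$
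Since $\alpha>1$, (15) gives (13).

Finally, let $\sigma'=\lfloor L\sigma\rfloor/L$. On $\{\sigma<\zeta\}$,
$$F_0\le4e^\gamma F_{\sigma'}\le8e^\gamma\big(F_\sigma+(\sqrt{F_{\sigma'}}-\sqrt{F_\sigma})^2\big).$$
By (9), we have $n(\eta_\sigma)\le CL^{d/2}$ outside an event whose contribution is at most $e^{-N}$, even with the weight $Ne^{CN}$. Stationarity and (12) now give (14). ∎

**(iv) Stopping the chains.** Since $|M_\sigma|\le2\gamma\sigma$, (13) gives
$$\int\mathbf Q\big[F_0|M_\sigma-M_{\sigma\wedge\zeta}|\big]d\nu_L\le4\gamma C_Re^{2\gamma}D\int\sigma^{\alpha-1}dm_L.\tag{16}$$
In the nonlocal case, define $\gamma_0$ by $4\gamma_0C_Re^{2\gamma_0}=1/2$. In the diffusive case, the last integral tends to zero, and we set $\gamma_0=\infty$. We assume from now on that $\gamma\le\gamma_0$, so that (16) is at most $D/2$ for large $L$.

We introduce two measures in the variables $(t,\sigma,e,y,\eta)$:
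$$\Pi_L[g]=\int_0^{t_1}\!dt\int\mathbf Q\big[F_\sigma\,g(t,\sigma,e,Y_\sigma,\eta_\sigma)\big]d\vartheta_L,$$
$$\Pi^*_L[g]=\int_0^{t_1}\!dt\int\mathbf Q\big[F_0\,g(t,\sigma,e,Y_\sigma,\eta_\sigma);\sigma<\zeta\big]d\vartheta_L .$$
By stationarity, $\Pi_L$ describes a uniformly chosen sphere, with $\sigma$ and $e$ independent of it. The measure $\Pi^*_L$ describes the active sphere of the stopped chain.

By (8) and the uniform continuity of $B$, the drift of $M_\sigma$ is $\sigma[(V-Ze)\cdot B+o(1)n]$. Also,
$$\partial_\sigma(w-1+\sigma\partial_e\mu)=-\sigma Zw\,e\cdot B-(w-1)\partial_e\mu .$$
Dynkin's formula and Fubini's theorem thus turn (11) into
$$\begin{aligned}\Big[\mathcal H-\int p(\mu)\Big]_0^{t_1}\le{}&-\frac12\int_0^{t_1}D\,dt-\Pi^*_L[(V-Ze)\cdot B]+o(1)\,\Pi^*_L[n]\\&-\Pi_L\Big[Zw\,e\cdot B+\frac{w-1}\sigma\,\partial_e\mu\Big]-\int_0^{t_1}\mathbb E\rho^L_t(\partial_t\mu)\,dt .\end{aligned}\tag{17}$$
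We have $\Pi_L[n]\le C$ by (9). Since $\alpha>d/2$, (14) gives $\Pi^*_L[n]\le C+o(1)\int D\,dt$. Inserting this into (17), and then using (14) again, we obtain
$$\int_0^{t_1}D\,dt\le C,\qquad\Pi^*_L[g]\le8e^\gamma\Pi_L[g]+o(1)\quad\text{uniformly in }0\le g\le n.\tag{18}$$

## V. Local equilibrium seen from the active sphere

### A. Local limits

Let $\Omega$ be the space of locally finite configurations in $\mathbb R^d$, with translations $\tau_a\omega=\omega-a$. The reduced Palm measure $\mathbb P^!$ of a stationary law $\mathbb P$ is defined by
$$\mathbb P^![\Psi]=\mathbb P\Big[\sum_{a\in\omega\cap[0,1)^d}\Psi(\tau_a(\omega\setminus\{a\}))\Big].$$
Its total mass is the density of $\mathbb P$.

Consider the configuration at time $t$ seen from the point $Ly$, with $(t,y)$ distributed as $dt\,dy$. By (1) and (9), the number of its points in a fixed cube has bounded second moment. The law in the whole box has relative entropy $O(L^d)$ with respect to the unit Poisson process. By superadditivity and convexity, the averaged law in a fixed cube has bounded relative entropy. Its densities are therefore uniformly integrable.

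Along a subsequence, these measures converge to $dt\,dy\,\mathbb P_{t,y}(d\omega)$, where almost every $\mathbb P_{t,y}$ is stationary. The convergence holds for products of a continuous function of $(t,y)$ and a bounded measurable local function of $\omega$. By the second moment bound and (18), we may also assume that, in the same sense,
$$\Pi_L\to\Pi=dt\,\vartheta(d\sigma)\,\mathrm{Unif}(de)\,dy\,\mathbb P^!_{t,y}(d\eta),\qquad\Pi^*_L\to h\Pi,\quad0\le h\le8e^\gamma .$$
We may further assume that $\int D\,dt\to D_\infty$.

By (4), (10) and (13), the squared Hellinger distance between $\Pi^*_L$ and $w\Pi_L$ is at most $C_\gamma\int D\,dt$. This distance is lower semicontinuous, and $h,w$ are bounded. Hence
$$\Pi[(h-w)^2]\le C_\gamma D_\infty.\tag{19}$$

We decompose each $\mathbb P_{t,y}$ into ergodic components. The component of a configuration is determined by its spatial averages, so it is unchanged by translations and by adding or removing a point. We write $\hat\rho$ for its density and $\hat Z=P(\hat\rho)/\hat\rho$. Components with $\hat\rho=0$ carry no Palm mass.

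### B. Identification of the local states

Put $U_0(\eta)=\sum_{b\in\eta}u(b)$. By the theorem of Georgii, Nguyen and Zessin [23], a stationary law $\mathbb P$ is a Gibbs state with chemical potential $\hat\mu$ if and only if
$$\mathbb P^!=e^{\hat\mu-U_0}\,\mathbb P.\tag{20}$$

**Lemma 3.** *Almost every ergodic component $\mathbb P$ with $\hat\rho>0$ satisfies (20) for some $\hat\mu$.*

*Proof.* Fix $s\in(0,1]$, a continuous function $g(t,e,y)$, and a bounded local $\Psi$ that vanishes when the ball of radius $3$ contains more than $K$ points. Let $x'$ be the initial configuration of the chain with the active sphere advanced by $se$. The measure $e^{U_0(\eta_0)}\pi$ is uniform in the position of that sphere, so
$$\mathbf Q\big[F_0e^{U_0(\eta_0)}g(Y_0)\Psi(\eta_0)\big]=\mathbf Q\big[f(x')e^{U_0(\eta_0)}g(Y_0+se/L)\Psi(\tau_{se}\eta_0)\big].$$
Where the last integrand is nonzero, $U_0(\eta_0)\le CK$. Moreover, with conditional probability at least $e^{-CK}$, no event occurs before length $s$, and then $F_{s/L}=f(x')$. Replacing $f(x')$ by $F_0$ therefore costs at most $C_K\mathbf Q|F_0-F_{s/L}|$. The time integral of this error tends to zero by (12) and (18).

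In the limit, $e^{U_0}dt\,dy\,\mathbb P^!_{t,y}$ is invariant under $\tau_{se}$. Since the directions span $\mathbb R^d$, it is invariant under all translations. For almost every component, $\Lambda=e^{U_0}\mathbb P^!$ is then invariant under almost every translation, and hence under all of them.

Average $e^{-U_0\circ\tau_a}$ over $a$ in a growing cube. Jensen's inequality and Fatou's lemma give
$$\hat\rho=\int e^{-U_0}d\Lambda\ge\Lambda(\Omega)\,e^{-\hat\rho\|u\|_1}.$$
Thus $\Lambda$ is finite and stationary, and it is carried by configurations whose spatial averages are those of $\mathbb P$. By the ergodic theorem, it is a multiple of $\mathbb P$. ∎

The next lemma is the virial theorem, in the form that gives the pressure formula of [3].

**Lemma 4.** *If a stationary law $\mathbb P$ of density $\hat\rho$ satisfies (20), then $\mathbb P^![V]=P(\hat\rho)\,e$.*

*Proof.* Let $u'$ be another even, bounded, nonnegative potential of finite range, with pressure $p_{u'}$. In a cube with given boundary condition, the ratio of the partition functions of $(u',\mu')$ and $(u,\hat\mu)$ is a conditional expectation under $\mathbb P$. Apply Jensen's inequality, average over the boundary condition, and let the cube grow. We get
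$$p_{u'}(\mu')-p(\hat\mu)\ge(\mu'-\hat\mu)\hat\rho-\tfrac12\mathbb P^!\Big[\sum_{b\in\eta}(u'-u)(b)\Big].$$
Taking $u'=u$ shows that $\hat\rho\in\partial p(\hat\mu)$, so $p(\hat\mu)=P(\hat\rho)$.

Now let $A_sb=b+s(a\cdot b)e$, and take $u'=u\circ A_s$ and $\mu'=\hat\mu+\log\det A_s$. A change of variables gives $p_{u'}(\mu')=p(\hat\mu)\det A_s$. The inequality is an equality at $s=0$, so the derivatives of its two sides agree there. Differentiation is justified because $u$ is Lipschitz and, by (20), the points $b$ have a bounded intensity. As $a$ is arbitrary,
$$P(\hat\rho)\,e=\hat\rho\,e-\tfrac12\mathbb P^!\Big[\sum_{b\in\eta}\partial_eu(b)\,b\Big].$$
The intensity of the points $b$ is even and $\partial_eu$ is odd. The right side is therefore $\mathbb P^![V]$. ∎

### C. Ergodicity of the active sphere

**Lemma 5.** *For almost every $(t,\sigma,e,y)$ and almost every component $\mathbb P$, the function $h$ is $\mathbb P^!$-almost everywhere constant.*

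*Proof.* **(i) The environment process.** On $\Omega$, let $\eta$ move along $\tau_{se}\eta$ and, for each $b\in\eta$, jump at rate $\lambda_e(b)$ to $\tau_b((\eta\setminus\{b\})\cup\{0\})$. For $s\le1$, let $S_s$ be its transition kernel, killed at explosion. Let $S^j_s$ be the kernel killed at the $j$-th event. The latter preserves bounded local functions, and on these it agrees with the kernel of a large periodic box.

Since $\zeta\ge1/L$, (14) bounds the mean number of events in the first unit of length by $C(1+D)$. Thus
$$\Pi_L[1-S^j_s1]\le C/j.\tag{21}$$
In particular, there is no explosion under $\Pi$.

**(ii) Invariance of $\Pi$.** Let $g(t,\sigma,e,y)$ be continuous and let $\Psi$ be bounded and local. With fewer than $j$ events, $Y$ moves by at most $(j+1)/L$. By (12), we may replace $F_0$ by $F_{s/L}$. Using (21), we obtain
$$\Pi_L[g\,S^j_s\Psi]=\Pi_L[g\Psi]+O(1/j)+o(1).\tag{22}$$
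Letting $L$ and then $j$ tend to infinity shows that $\Pi$ is invariant under $S_s$.

**(iii) Invariance of $h\Pi$.** Suppose that $g$ vanishes for $\sigma\le\delta$. By the Markov property,
$$\Pi^*_L[g\,S^j_s\Psi]=\int dt\int\mathbf Q\big[F_0\,g(t,\sigma,e,Y_\sigma)\Psi(\eta_{\sigma+s/L});\ \sigma<\zeta,\ E_j\big]d\vartheta_L,$$
where $E_j$ is the event that fewer than $j$ events occur in $(\sigma,\sigma+s/L]$. On $E_j$, we may replace $Y_\sigma$ by $Y_{\sigma+s/L}$. By (18) and (21), we may then remove $E_j$ at a cost $O(1/j)+o(1)$.

Now shift $\sigma$ by $s/L$. On $[\delta/2,\infty)$, the density of $\vartheta_L$ is bounded and has bounded variation, uniformly in $L$, because $\nu_L((\sigma,1])$ is monotone and at most $\sigma^{-2}$. For each path, the shift changes the indicator of $\sigma<\zeta$ only on an interval of length $s/L$. So (22) holds for $\Pi^*_L$, and $h\Pi$ is invariant on $\{\sigma>0\}$.

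By (12) and (13), $\Pi[|h-1|;\sigma<\delta]\le C\delta^{\alpha/2}$. Hence $h=1$ on $\{\sigma=0\}$, and $h\Pi$ is invariant there too.

Let $\eta(s)$ be the environment process started from $\Pi$. The two invariances show that $h(\eta(s))^2$, $h(\eta(0))h(\eta(s))$ and $h(\eta(0))^2$ have the same integral. Therefore
$$h(\eta(s))=h(\eta(0))\quad\text{almost surely.}\tag{23}$$

**(iv) Invariant functions are constant.** Fix parameters and a component $\mathbb P$ for which (20) holds, and for which (23) holds for almost every $s\in(0,1)$. By (20), $\mathbb P^!$ and $\mathbb P$ are equivalent. A path without events has positive probability. Hence $h\circ\tau_{se}=h$ almost surely, for almost every $s\in(0,1)$, and so for every real $s$.

Approximate $h$ in $L^1(\mathbb P)$ by local functions with summable errors, and translate them to infinity along $e$. Their upper limit is a version of $h$ that is unchanged by adding or removing a point. We may use this version also after inserting a point at a Lebesgue-typical position, since by (20) the resulting law is absolutely continuous with respect to $\mathbb P$.

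Now apply (23) to paths with exactly one event, at time $r$. Write the environment just before the event as $\omega\cup\{b\}$, where $b$ is the target. By (20), for $\mathbb P(d\omega)\,db\,dr$-almost every triple with $\lambda_e(b)>0$ and $0<r<s$,
$$h\big(\tau_{(s-r)e}(\tau_b\omega\cup\{-b\})\big)=h\big(\tau_{-re}(\omega\cup\{b\})\big).$$
Removing the added points and the translations along $e$, we get $h\circ\tau_b=h$ almost surely, for almost every $b$ with $\lambda_e(b)>0$. These $b$ form a set of positive Lebesgue measure. The translations preserving $h$ form a group, which must then be $\mathbb R^d$. Since $\mathbb P$ is ergodic, $h$ is constant. ∎

## VI. Proofs of the results

### A. A stability inequality

Write $\overline{\mathbb E}=\int_0^{t_1}dt\int dy\,\mathbb P_{t,y}$, and set
$$\psi(z)=\min(z^2,|z|),\qquad\mathcal T=\lim_{K\to\infty}\limsup_L\Pi_L[n;n>K].$$

**Proposition 2.** *If $\gamma\le\gamma_0$, then along the subsequence of Section V,*
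$$\begin{aligned}\limsup_L\,[\mathcal H]_0^{t_1}\le{}&\Big[\int p(\mu)\Big]_0^{t_1}-\overline{\mathbb E}\big[P(\hat\rho)\operatorname{div}v+\hat\rho(\partial_t\mu+v\cdot\nabla\mu)\big]\\&+C_\gamma(\|B\|_\infty+\|B\|_\infty^2)\big(\overline{\mathbb E}[\hat\rho\,\psi(\hat Z-Z)]+\mathcal T\big).\end{aligned}\tag{24}$$

*Proof.* We pass to the limit in (17). On $\{n\le K\}$, the function $V$ is bounded and local. By (18), the part $\{n>K\}$ contributes at most $C_\gamma\|B\|_\infty\mathcal T$ as $K\to\infty$. Up to this error, $\Pi^*_L[(V-Ze)\cdot B]$ tends to
$$\Pi[h(V-Ze)\cdot B]=\Pi[h(\hat Z-Z)\,e\cdot B],$$
where the equality follows from Lemmas 3–5.

Since $|h-w|\le C_\gamma$, for each $\delta>0$ we have
$$|h-w|\,|z|\,\|B\|_\infty\le\delta(h-w)^2+\big(C_\gamma\|B\|_\infty+\delta^{-1}\|B\|_\infty^2\big)\psi(z).$$
By (19), we may therefore replace $h$ by $w$, at the cost of $D_\infty/2$ and of the error displayed in (24). The term $D_\infty/2$ is absorbed by the dissipation in (17). The remaining integrals against $\Pi$ add up to
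$$-\Pi\Big[\hat Zw\,e\cdot B+\frac{w-1}\sigma\,\partial_e\mu\Big]=-\overline{\mathbb E}\big[P(\hat\rho)\operatorname{div}v+\hat\rho\,v\cdot\nabla\mu\big],$$
because $w\,e\cdot B=\partial_ew/\sigma$. ∎

The error terms are controlled by equilibrium estimates.

**Lemma 6.** *Let $\mu^*,\rho^*$ be continuous on $[0,t_1]\times\mathbb T$, with $p(\mu^*+s)\le p(\mu^*)+s\rho^*+C_*s^2$ for all real $s$. Then, for a constant $C$ depending only on $u,d,C_*$,*
$$\mathcal T+\overline{\mathbb E}[(\hat\rho-\rho^*)^2]\le C\int_0^{t_1}\limsup_L\mathcal H(t\,|\,\mu^*)\,dt .$$

*Proof.* We use the entropy inequality $\mathbb EX\le\mathrm{Ent}+\log\mathcal G_{\mu^*}[e^X]$ twice, where $\mathrm{Ent}$ is the relative entropy with respect to $\mathcal G_{\mu^*}$.

First take $X=\frac{u_0}4\sum_cN_c^2\mathbf 1_{N_c>K}$. Write $e^X=\prod_c(1+g(N_c))$, where $g(j)=(e^{u_0j^2/4}-1)\mathbf 1_{j>K}$, and expand the product. In each term, delete the interactions of each selected cell with its complement. By (1),
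$$\mathcal G_{\mu^*}[e^X]\le\prod_c(1+\delta_K),\qquad\delta_K=\sum_{j>K}\frac{(e^{\max\mu^*}|c|)^j}{j!}\,e^{u_0j^2/4-u_0j(j-1)/2}\to0 .$$
Assigning each sphere to the most populated cell within its range shows that $\sum_in(\eta_i)\mathbf 1_{n(\eta_i)>CK}\le CX$. This bounds $\mathcal T$.

Next take a grid of $\lfloor L/(r+1)\rfloor^d$ cubes $\Delta$ of side $r$, at mutual distance at least one, and put $\bar r=(r+1)^d$. Let $\rho_\Delta$ be the value of $\rho^*$ at a point of $\Delta/L$ where $\mu^*$ is maximal, and let $X_\Delta=N_\Delta-\bar r\rho_\Delta$. Under $\mathcal G_{\mu^*}$, the cubes are independent given the configuration outside them. By (2) and the uniformity in the boundary condition,
$$\log\mathcal G_{\mu^*}[e^{sX_\Delta}\,|\,\text{outside}]\le C_*\bar rs^2+o(\bar r),$$
uniformly in $s$, as $L\to\infty$ and then $r\to\infty$. Integrating over a centred Gaussian $s$ of variance $1/(4C_*\bar r)$ gives
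$$\log\mathcal G_{\mu^*}\big[e^{X_\Delta^2/(8C_*\bar r)}\,\big|\,\text{outside}\big]\le o(\bar r).$$
By the entropy inequality, the average over $\Delta$ of $\mathbb E(N_\Delta/\bar r-\rho_\Delta)^2$ is at most $8C_*\mathcal H+o(1)$. Average over the translations of the grid and integrate in $t$. Then let $L\to\infty$ and $r\to\infty$, using the ergodic theorem and Fatou's lemma. ∎

By Lemma 1, the hypothesis of Lemma 6 holds with $\rho^*=p'(\mu^*)$ if $\mu^*$ takes values in a compact subset of $I$, or if $\mu^*$ is a regular constant.

We also record that the entropy inequality and (2) give, for $s>0$ and $a\in\mathbb R$,
$$s\,\mathbb E|\rho^L_t(J)-a|\le\mathcal H(t\,|\,\mu)+\max_\pm\Big\{\int\big(p(\mu\pm sJ)-p(\mu)\big)\mp sa\Big\}+o(1).\tag{25}$$

### B. Proof of Theorem 1

Take for $\mu$ the given solution, and $Z=q/\rho$. Then $\partial_e\mu=Z\partial_e\log q$, so $w=q\circ\Phi^e_{-\sigma}/q$ and the fields $v$ in (5) and (7) agree. Since $P'(\rho)=\rho/p''(\mu)$, equation (5) reads
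$$\partial_t\mu+v\cdot\nabla\mu=-P'(\rho)\operatorname{div}v .$$
Moreover, $\nabla q=\rho\nabla\mu$ gives
$$\frac d{dt}\int p(\mu)=\int\big(q\operatorname{div}v+\rho(\partial_t\mu+v\cdot\nabla\mu)\big).$$
The first line on the right of (24) therefore equals
$$-\overline{\mathbb E}\big[\big(P(\hat\rho)-P(\rho)-P'(\rho)(\hat\rho-\rho)\big)\operatorname{div}v\big].$$
This integrand and $\hat\rho\,\psi(\hat Z-Z)$ are both bounded in absolute value by $C(\hat\rho-\rho)^2$. For $\hat\rho$ near $\rho$ this follows from smoothness, and otherwise from Lemma 1.

Let $\overline{\mathcal H}(t)=\limsup_L\mathcal H(t\,|\,\mu)$. This function is bounded and nonnegative, and $\overline{\mathcal H}(0)=0$. For each $t\le t_1$, apply Proposition 2 and Lemma 6 on $[0,t]$, starting from a subsequence that realises $\overline{\mathcal H}(t)$. We obtain
$$\overline{\mathcal H}(t)\le C\int_0^t\overline{\mathcal H}(t')\,dt' .$$
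Gronwall's lemma gives $\overline{\mathcal H}=0$. To conclude, take $a=\int\rho J$ in (25), divide by $s$, and let $s\to0$. ∎

### C. Proof of Theorem 2

Take $\mu=\mu_0+\varepsilon\varphi_t$ and $Z=Z_0$. Then $\gamma$ and $\|B\|_\infty$ are $O(\varepsilon)$, so Proposition 2 applies for small $\varepsilon$. We have $v=\varepsilon v_1+O(\varepsilon^2)$ in $C^1(\mathbb T)$, where
$$v_1(y)=\Big\langle\frac e{Z_0}\int\frac{\varphi(y-\sigma Z_0e)-\varphi(y)}\sigma\,d\vartheta\Big\rangle_e .$$
After an integration by parts in $\sigma$, (6) is equivalent to
$$\chi_0\partial_t\varphi=-\rho_0\operatorname{div}v_1.\tag{26}$$

We first bound the distance to the constant profile. At time zero,
$$\mathcal H(0\,|\,\mu_0)+\mathcal H(0\,|\,\mu_0+2\varepsilon\varphi_0)-2\mathcal H(0\,|\,\mu_0+\varepsilon\varphi_0)$$
is the integral of a second difference of $p$, and so is $O(\varepsilon^2)$. As $L\to\infty$, the second term is at least $-o(1)$ and the third is $o(1)$. Furthermore, $\mathcal H(t\,|\,\mu_0)$ is nonincreasing in $t$, because $N$ is conserved and $\pi$ is invariant. Lemma 6 with $\mu^*=\mu_0$ thus gives
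$$\mathcal T+\overline{\mathbb E}[(\hat\rho-\rho_0)^2]\le C\varepsilon^2,\tag{27}$$
with $C$ independent of $\varepsilon$.

By regularity and Lemma 1, $\hat\rho\,\psi(\hat Z-Z_0)\le C(\hat\rho-\rho_0)^2$. The second line of (24) is therefore $O(\varepsilon^3)$. For the same reasons, for every $\delta>0$,
$$\Big|P(\hat\rho)-P(\rho_0)-\frac{\rho_0}{\chi_0}(\hat\rho-\rho_0)\Big|\le\delta|\hat\rho-\rho_0|+C_\delta(\hat\rho-\rho_0)^2 .$$
Together with (26) and (27), this shows that
$$\overline{\mathbb E}\big[P(\hat\rho)\operatorname{div}v+(\hat\rho-\rho_0)\partial_t\mu\big]=o(\varepsilon^2).$$
The rest of the first line of (24) is
$$\Big[\int(p(\mu)-\rho_0\mu)\Big]_0^{t_1}-\overline{\mathbb E}[\hat\rho\,v\cdot\nabla\mu]=\frac{\varepsilon^2\chi_0}2\Big[\int\varphi^2\Big]_0^{t_1}+\varepsilon^2\rho_0\int_0^{t_1}\!\!\int\varphi\operatorname{div}v_1+o(\varepsilon^2).$$
By (26), this is also $o(\varepsilon^2)$. Hence $\limsup_L\mathcal H(t_1\,|\,\mu)=o(\varepsilon^2)$ for every $t_1$.

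Apply (25) with $s=\delta\varepsilon$ and $a=\int(\rho_0+\varepsilon\chi_0\varphi_t)J$. The maximum in (25) is $\frac12\chi_0\delta^2\varepsilon^2\int J^2+o(\varepsilon^2)$. Divide by $\delta\varepsilon^2$, and let $L\to\infty$, then $\varepsilon\to0$, then $\delta\to0$. ∎

### D. Proof of Proposition 1

Let $\nu=\sigma^{-2}m$, and set
$$\mathcal L^Z_eq=\int\big(q\circ\Phi^e_{-\sigma}-q+\sigma Z\partial_eq\big)d\nu,\qquad\mathcal K_e=\int\frac{q\circ\Phi^e_{-\sigma}-q}\sigma\,d\vartheta .$$
Since $Z\partial_e(q\circ\Phi^e_{-\sigma})=-\partial_\sigma(q\circ\Phi^e_{-\sigma})$, an integration by parts gives $Z\partial_e\mathcal K_e=-\mathcal L^Z_eq$. Equation (5) becomes
$$\partial_tq=\frac{P'(\rho)}{Z^2}\big\langle\mathcal L^Z_eq+\mathcal K_e\,\partial_eZ\big\rangle_e,$$
where $\rho$ and $Z$ are smooth functions of $q$. With $g=q-p(\mu_0)$, write this as $\partial_tg=\mathcal L_0g+\mathcal N(g)$, where $\mathcal L_0$ has symbol $-\Gamma$.

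**(i) The nonlinear term.** We claim that, when $\|g\|_{H^5}$ is small,
$$\|\mathcal N(g)\|_{H^5}\le C\|g\|_{H^5}\|\nabla g\|_{H^{4+k}}.\tag{28}$$
All maps appearing below are uniformly $H^5$-close to translations, so composition with them is uniformly bounded on $H^5$ [24]. Call *first-order* any average of first derivatives of smooth functions of $q$, composed with such maps. A first-order term has supremum at most $C\|g\|_{H^5}$ and $H^5$ norm at most $C\|\nabla g\|_{H^5}$. By the inequality $\|ab\|_{H^5}\le C(\|a\|_\infty\|b\|_{H^5}+\|a\|_{H^5}\|b\|_\infty)$, a product of two first-order terms satisfies (28).

The term $\mathcal K_e\partial_eZ$ is such a product. Next,
$$\Phi^e_{-\sigma}y-(y-\sigma Z(y)e)=e\int_0^\sigma(\sigma-r)(Z\partial_eZ)(\Phi^e_{-r}y)\,dr .$$
Replacing $\Phi^e_{-\sigma}y$ by $y-\sigma Z(y)e$ in $\mathcal L^Z_eq$ therefore costs an $m$-average of such products. After this replacement, the substitution $r=\sigma Z(y)$ leaves
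$$(Z/Z_0)^k\mathcal L^{Z_0}_eq+(2-k)Z^k\int_{Z_0}^{Z(y)}\frac{q(y-re)-q(y)+r\partial_eq(y)}{r^{1+k}}\,dr .$$
The last term is $Z-Z_0$ times an average of first-order terms with coefficients smooth in $q$, so it satisfies (28). Finally, $\|\mathcal L^{Z_0}_eq\|_{H^5}\le C\|\nabla g\|_{H^{4+k}}$. Its coefficient may thus be frozen at $g=0$, which proves (28).

**(ii) Fixed point.** For small $c>0$, define
$$\|g\|_X=\sup_t\big(\|g\|_{H^5}+e^{ct}\|\nabla g\|_{H^4}\big)+\|e^{ct}\nabla g\|_{L^2_tH^{4+k}} .$$
Since $\operatorname{Re}\Gamma(\xi)\asymp|\xi|^k$, a computation on Fourier modes shows that the solution of $\partial_t\tilde g=\mathcal L_0\tilde g+\mathcal N(g)$ with the prescribed initial value satisfies
$$\|\tilde g\|_X\le C\big(\delta+\|e^{ct}\mathcal N(g)\|_{L^2_tH^5}\big)\le C'(\delta+\|g\|_X^2).$$
For small $\delta$, the map $g\mapsto\tilde g$ preserves the ball $\|g\|_X\le2C'\delta$. This ball is closed and convex in $C([0,\infty);H^4)$, equipped with locally uniform convergence. Its image is relatively compact, because $\partial_t\tilde g$ is bounded in $L^2_tH^5$. The map is continuous, because of this compactness, the embedding $H^4\subset C^2$, and the continuity of $\mathcal N:C^2\to C^0$. The Schauder–Tychonoff theorem gives a fixed point. It is a classical solution with the stated decay. ∎

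### E. Towards hard spheres and ballistic chains

The boundedness of $u$ and the condition $k>d/2$ are needed in (14). There they prevent a chain from covering a long distance in a short time through a compressed region. Hard spheres and uncapped power laws would require a replacement for this estimate. The bound on $\nabla\mu$ is used only in (16).

Equation (5) also makes sense when every chain has a length of order $L$, and its formal time scale is then $L$ sweeps. Condition (4) fails for such laws, and our proof does not cover them.
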